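# Sharp Loss Exponent of Sample-Dependent Step Ranges for Least Squares over Fixed Point Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much accuracy the stochastic fixed point optimization algorithm can lose when its step size is picked from a prescribed range after the sample has been drawn. The setting is strongly convex least squares on a finite training set, over the bounded fixed point set of a fixed-point closed, quasi-firmly nonexpansive mapping. The endpoints of the range satisfy the Robbins–Monro conditions and have limiting ratio $\kappa$. We show that the upper limit of the loss is almost surely at most $O_\kappa(\chi^\theta)$ times the optimal loss, in every dimension, where $\chi$ is the condition number and $\theta=((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$. For every $\kappa>1$, we construct classifier ensemble problems and adversarial step-size rules that attain this bound up to a power of $\log\chi$. We also show that the constraints are needed for the worst case: runs whose cluster points lie in the interior of the feasible set obey a bound with a strictly smaller exponent.**

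***Index Terms*—classifier ensemble, condition number, fixed point, last iterate, lower bound, step range, stochastic line search**

## I. Introduction

Learning the weights of a classifier ensemble under sparsity and diversity requirements is a least-squares problem whose constraint set is hard to project onto [1], [2]. Iiduka [1] expressed this set as the fixed point set of a computable mapping and alternated that mapping with stochastic gradient steps. To avoid tuning, his Algorithm 2 prescribes only a *step range* $[\underline\lambda_n,\overline\lambda_n]$ (see also [3]) and leaves the choice within it to a line search on the current sample.

Corollary III.1 of [1] asserts convergence for every choice from the range. However, its proof takes the step size out of a conditional expectation, which is not valid when the step size depends on the sample. Such dependence is now known to cause bias. Vaswani, Dubois-Taine, and Babanezhad [4, Theorem 3] showed this for stochastic line search, and Orvieto, Lacoste-Julien, and Loizou [5, Section 4] showed it for Polyak step sizes. Both used pairs of one-dimensional quadratics.

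The question studied here is how large the resulting loss can be. Let $\kappa$ be the ratio of the endpoints of the range, $\mu$ the strong convexity constant, $\chi$ the condition number, and $f^\star$ the optimal loss. Analyses of Polyak and Armijo steps without constraints or damping bound the limiting mean squared distance to the solution by $O(\kappa f^\star/\mu)$ for nonnegative losses [6], [7, Theorem 1]; see [4, Theorem 2] for a related bound with damping. The corresponding bound on the loss is linear in $\chi$. In contrast, the one-dimensional examples have $\chi=1$. No example in which the iterates converge can close this gap, because the loss at a limit is at most $(\kappa+1)^2f^\star/(4\kappa)$ (Theorem III.1(i)).

We show that the worst-case ratio of the limiting loss to $f^\star$ is

$$\chi^{\theta+o(1)},\qquad \theta=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .$$

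The upper bound (Theorem III.1) holds for strongly convex least squares under the assumptions on the mapping in [1], with a Robbins–Monro range and any selection from it. The lower bound (Theorem III.2) is an instance of the classifier ensemble problem itself, with labels $\pm1$ and $O(\log^3\chi)$ real-valued classifiers. Its step size is chosen adversarially, but depends only on the iteration number and the current sample. To our knowledge, neither bound was known.

A further contribution concerns the role of the constraints. One might expect them to help, since they confine the iterates. In fact, the exponent is strictly smaller for runs that stay away from the boundary (Theorem III.3), whereas nonnegativity of the ensemble weights suffices to attain $\theta$.

Several ingredients come from earlier work. The passage to continuous time is the ODE method [8]. The upper bound compares the iterate with a moving average of its past, an idea of Zamani and Glineur [9]. Activating one coordinate at a time is familiar from last-iterate lower bounds [9], [10]. Irregular behavior caused by time-dependent coefficients also occurs in parabolic equations [11], [12]. There the coefficients are operators or matrices, whereas a step size can only multiply each sample's gradient by a scalar. Our construction meets this restriction by using a two-state Markov chain and the Cholesky factor of a matrix with nonpositive off-diagonal entries.

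Section II sets up the problem. Section III states the results, and Section IV relates them to specific line searches. Section V concludes. The proofs are in the appendices.

## II. Mathematical Preliminaries

### A. Definitions and Notation

The Euclidean inner product and norm on $\mathbb R^N$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $P_C$ is the projection onto a closed convex set $C$. A mapping $Q\colon\mathbb R^N\to\mathbb R^N$ is *quasi-firmly nonexpansive* if

$$\|Q(x)-y\|^2+\|x-Q(x)\|^2\le\|x-y\|^2\quad(x\in\mathbb R^N,\ y\in\mathrm{Fix}(Q)).$$

Its fixed point set $\mathrm{Fix}(Q)$ is then closed and convex. It is *fixed-point closed* if $x_n\to x$ and $\|x_n-Q(x_n)\|\to0$ imply $x\in\mathrm{Fix}(Q)$.

A training set consists of pairs $(z_m,l_m)\in\mathbb R^N\times\mathbb R$ with probabilities $p_m>0$, $m=1,\dots,M$. Let $\mathcal H$ be the space of real functions of $m$, with pointwise multiplication. We write $\mathbb E[g]:=\sum_mp_mg_m$ and give $\mathcal H$ the inner product $\mathbb E[gh]$ and the norm $|g|_2$. Define

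$$(Ax)_m:=\langle z_m,x\rangle,\qquad r(x):=Ax-l,\qquad f(x):=\tfrac12|r(x)|_2^2 .$$

The gradient of the $m$th sample loss is $\mathsf G(x,m):=r(x)_mz_m$. The smallest and largest eigenvalues of $A^*A=\sum_mp_mz_mz_m^\top$ are $\mu$ and $L$, and $\chi:=L/\mu$.

### B. Classifier Ensemble Problem and Its Existing Algorithm

In the classifier ensemble problem, $z_m$ lists the real-valued outputs of $N$ classifiers. Given parameters $t_1,t_2$, one minimizes $f$ over

$$\Big\{x\in\mathbb R^N_+:\ \|x\|_1\le t_1,\ \ \sum_m\big(\langle[z_m],x\rangle-\langle z_m,x\rangle^2\big)\ge t_2\Big\},\tag{1}$$

where $[z]$ is the entrywise square of $z$. When nonempty, this set is the fixed point set of an explicit quasi-firmly nonexpansive, fixed-point closed mapping [1, (12) and Proposition II.1(i)]. For $t_1=1$ and $t_2=0$, the Cauchy–Schwarz inequality makes the last constraint redundant, so (1) is the simplex $\{x\ge0:\|x\|_1\le1\}$.

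We work under the following more general conditions.

- **(A1)** $Q$ is quasi-firmly nonexpansive and fixed-point closed, and $X:=\mathrm{Fix}(Q)$ is a nonempty subset of a compact convex set $C$.
- **(A2)** $\mu>0$. We write $x^\star$ for the minimizer of $f$ over $X$ and $f^\star:=f(x^\star)$.
- **(A3)** The indices $\xi_0,\xi_1,\dots$ are independent with distribution $(p_m)$.

For $\alpha\in(0,1)$ and $Q_\alpha:=\alpha\,\mathrm{Id}+(1-\alpha)Q$, Algorithm 2 of [1] is

$$x_{n+1}:=P_C\big[Q_\alpha(x_n)-\lambda_n\mathsf G(Q_\alpha(x_n),\xi_n)\big],\qquad\lambda_n\in[\underline\lambda_n,\overline\lambda_n].\tag{2}$$

Any sequence satisfying (2) is called a *run*. The range is assumed to satisfy the following condition.

- **(R)** The endpoints $0<\underline\lambda_n\le\overline\lambda_n$ are deterministic, $\sum_n\underline\lambda_n=\infty$, $\sum_n\overline\lambda_n^2<\infty$, and $\overline\lambda_n/\underline\lambda_n\to\kappa\in[1,\infty)$.

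Condition (R) implies condition (SR) of [1]. The range used in the experiments of [1] satisfies (R) with $\kappa=1000$. We put

$$c:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad\theta:=c^2,\quad\varepsilon:=\frac{\kappa-1}{\kappa+1}=\frac{2c}{1+\theta},\quad K:=\frac1{1-\varepsilon^2}=\frac{(\kappa+1)^2}{4\kappa}.$$

The number $K$ is the classical Kantorovich constant.

### C. Worst-Case Problem

**Problem II.1** *Fix a range satisfying (R). Find the least $W(\bar\chi)$ such that, for every instance satisfying (A1)–(A3) with $\chi\le\bar\chi$, almost surely every run satisfies*

$$\limsup_{n\to\infty}f(x_n)\le W(\bar\chi)f^\star .$$

## III. Worst-Case Loss of a Step Range

### A. Upper bound

**Theorem III.1** *Suppose that (A1)–(A3) and (R) hold. Then, almost surely, every run satisfies $\mathrm{dist}(x_n,X)\to0$ and the following:*

(i) $\displaystyle\limsup_{n\to\infty}\|x_n-x^\star\|^2\le2(K-1)f^\star/\mu$ *and* $\displaystyle\liminf_{n\to\infty}f(x_n)\le Kf^\star$;

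(ii) $\displaystyle\limsup_{n\to\infty}f(x_n)\le2K\chi^\theta f^\star$.

Part (i) follows from the usual distance estimate, and part (ii) is the new assertion. Neither requires an error bound for $Q$. The proof is in Appendix B.

### B. Lower bound

**Theorem III.2** *For every $\kappa>1$, there is $b_\kappa>0$ such that the following holds for all sufficiently large $\bar\chi$. There exist a classifier ensemble problem with $t_1=1$, $t_2=0$, $\chi\le\bar\chi$, and $f^\star>0$, and a feasible point $\bar x$, such that:*

(i) *the labels are $\pm1$, $N=O(\log^3\bar\chi)$, and sampling is uniform from a list that has $O(N^2)$ distinct entries;*

(ii) $f(\bar x)\ge b_\kappa\,\big(\bar\chi/\log^{12}\bar\chi\big)^\theta f^\star$;

(iii) *for every range satisfying (R) with this $\kappa$, there are step sizes $\lambda_n\in[\underline\lambda_n,\overline\lambda_n]$ depending only on $(n,\xi_n)$, and deterministic indices $n_i\to\infty$, such that $x_{n_i}\to\bar x$ almost surely. This holds for every $x_0$ and $\alpha$, and for every $Q$ and $C$ satisfying (A1) with $X$ given by (1).*

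The proof is in Appendix B. The two theorems give the following corollary.

**Corollary III.1** *Suppose that (R) holds. If $\kappa=1$, then, under (A1)–(A3), almost surely every run converges to $x^\star$. If $\kappa>1$, then convergence in probability to $x^\star$ can fail, and*

$$\lim_{\bar\chi\to\infty}\frac{\log W(\bar\chi)}{\log\bar\chi}=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .$$

Thus, among ranges satisfying (R), the conclusion of [1, Corollary III.1] holds for all sample-dependent selections exactly when $\kappa=1$.

### C. Role of the constraints

**Theorem III.3** *For every $\kappa>1$, there is $\theta_0<\theta$, depending only on $\kappa$, with the following property. Under (A1)–(A3) and (R), almost surely, every run whose cluster points all lie in the interior of $X$ satisfies*

$$\limsup_{n\to\infty}f(x_n)\le4K\chi^{\theta_0}f^\star .$$

By Theorem III.1(i), the hypothesis holds whenever the interior of $X$ contains the closed ball of radius $\sqrt{2(K-1)f^\star/\mu}$ about $x^\star$. The proof, in Appendix B, rests on a compactness argument and gives no explicit value of $\theta_0$.

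## IV. Comparison of Line Search Rules

Let $\mathsf G$ be the gradient of the $m$th sample loss at a point. A step $-\lambda\mathsf G$ decreases that loss by $\lambda(1-\lambda\|z_m\|^2/2)\|\mathsf G\|^2$. For large $n$, every step size in the range therefore passes the Armijo test [1, (14)], including those of Theorem III.2. Passing this test gives no protection against the lower bound.

The particular backtracking routine in [1, Algorithm 3] tries $\overline\lambda_n$ first. If $X$ lies in the interior of $C$, then $P_C$ is eventually inactive, so the routine eventually always returns $\overline\lambda_n$. It then converges by the case $\kappa=1$ of Theorem III.1, because it has stopped depending on the sample. Theorem III.2 makes no claim about this routine.

The dependence persists when the search is performed first and its result is then damped, as in [4]. Suppose that all $z_m$ have the same norm $R_0$. Let $\lambda_n=\alpha_n\eta_n$, where $(\alpha_n)$ is a deterministic Robbins–Monro sequence and $\eta_n$ is any step satisfying the strong Wolfe conditions [13] for the sampled loss. Take constants $0<c_1<c_2<1$ with $c_1\le(1-c_2)/2$. For a nonzero gradient, these conditions reduce to $|1-\eta_nR_0^2|\le c_2$, which is a step range with $\varepsilon=c_2$. Our instance can be normalized to have equal feature norms, at the cost of real labels and nonuniform sampling (Appendix B). Hence $\theta$ is also the exact worst-case exponent for this class of searches.

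TABLE I: Values of the constants

| Range | $\kappa$ | $K$ | $\theta$ |
|---|---|---|---|
| Factor-two range | 2 | 1.125 | 0.029 |
| Damped strong Wolfe search, $c_2=0.9$ | 19 | 5.263 | 0.393 |
| Range in the experiments of [1] | 1000 | 250.5 | 0.881 |

## V. Conclusion

For strongly convex least squares over a bounded fixed point set, arbitrary sample-dependent selection from a Robbins–Monro range has worst-case loss exponent $((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$ in the condition number. The classifier ensemble problem attains this exponent, and runs that stay in the interior do not. We have not determined the exact exponent for interior runs, or whether the logarithmic factor in Theorem III.2 can be removed.

## Appendix A: Lemmas and Their Proofs

A *trajectory* on an interval is a pair $(x,w)$, where $x(t)\in X$ is Lipschitz and $w(t)\in[1-\varepsilon,1+\varepsilon]^M$ is measurable, such that for almost every $t$,

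$$\langle\dot x+A^*(w\,r(x)),\,y-x\rangle\ge0\quad\text{for all }y\in X.\tag{3}$$

Put $\gamma_n:=(\underline\lambda_n+\overline\lambda_n)/2$ and $T_n:=\sum_{k<n}\gamma_k$. For $t\in[T_n,T_{n+1})$, define

$$\hat x(t):=x_n,\qquad\hat\pi_m(t):=\mathbf 1\{\xi_n=m\}/p_m,\qquad\hat w_m(t):=(\lambda_n/\gamma_n)\,\hat\pi_m(t),$$

and extend these functions by zero to $t<0$. Let $\Omega_0$ be the event that $\sum_n\gamma_n(\mathbf 1\{\xi_n=m\}-p_m)$ converges for every $m$. It has probability one because $\sum\gamma_n^2<\infty$. On $\Omega_0$, testing against indicators of intervals shows that

$$\hat\pi_m(S+\cdot)\to1\quad\text{weak-* in }L^\infty(\mathbb R)\text{ as }S\to\infty.\tag{4}$$

**Lemma A.1** *Suppose that (A1)–(A3) and (R) hold.*

(i) *Every run satisfies $\mathrm{dist}(x_n,X)\to0$.*

(ii) *On $\Omega_0$, for every run and every sequence $S_i\to\infty$, there is a subsequence along which $\hat x(S_i+\cdot)\to x$ locally uniformly and $\hat w(S_i+\cdot)\to w$ in the weak-star sense, where $(x,w)$ is a trajectory on $\mathbb R$.*

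(iii) *Two trajectories on $(-\infty,0]$ with the same $w$ coincide.*

*Proof:* (i) Put $u_n:=Q_\alpha(x_n)$ and $\Delta_n:=\mathrm{dist}(x_n,X)$. For $y\in X$, convexity of the squared norm gives

$$\|u_n-y\|^2\le\|x_n-y\|^2-(1-\alpha)\|x_n-Q(x_n)\|^2.\tag{5}$$

Since $x_n\in C$ for $n\ge1$, the sequence $(u_n)$ is bounded. Hence $\lambda_n\|\mathsf G(u_n,\xi_n)\|\le B_0\gamma_n$ for some $B_0$, and

$$\|x_{n+1}-y\|\le\|u_n-y\|+B_0\gamma_n.\tag{6}$$

Fix $\eta>0$. By compactness and fixed-point closedness, $\|x-Q(x)\|$ is bounded away from zero on $\{x\in C:\mathrm{dist}(x,X)\ge\eta\}$. Take $y=P_X(x_n)$ in (5) and (6). For some $\eta'>0$ and all large $n$, we get $\Delta_{n+1}\le\Delta_n-\eta'$ if $\Delta_n\ge\eta$, and $\Delta_{n+1}\le\eta+B_0\gamma_n$ otherwise. Thus $\limsup\Delta_n\le\eta$, which proves (i).

(ii) The same choice of $y$ gives $\|u_n-x_n\|\le2\Delta_n$ and

$$\|x_k-x_n\|\le2\Delta_n+B_0(T_k-T_n)\quad(k\ge n).$$

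The Arzelà–Ascoli argument yields a locally uniform subsequential limit $x$, which is Lipschitz and takes values in $X$. Pass to a further subsequence along which $\hat w(S_i+\cdot)$ has a weak-star limit $w$. Since $\underline\lambda_n/\gamma_n\to1-\varepsilon$ and $\overline\lambda_n/\gamma_n\to1+\varepsilon$, (4) gives $1-\varepsilon\le w_m\le1+\varepsilon$.

For $y\in X$, (2) and (5) imply

$$\|x_{n+1}-y\|^2-\|x_n-y\|^2\le2\int_{T_n}^{T_{n+1}}\langle A^*(\hat w\,r(u_n)),y-u_n\rangle\,dt+B_0^2\gamma_n^2 .$$

Summing and passing to the limit, we obtain, for $t<t'$,

$$\|x(t')-y\|^2-\|x(t)-y\|^2\le2\int_t^{t'}\langle A^*(w\,r(x)),y-x\rangle .$$

This gives (3) at every Lebesgue point of $w$ at which $x$ is differentiable.

(iii) Let the two curves be $x$ and $\tilde x$. Testing (3) for each curve with the other gives

$$\tfrac{d}{dt}\|x-\tilde x\|^2\le-2(1-\varepsilon)\mu\|x-\tilde x\|^2 .$$

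Both curves are bounded on $(-\infty,0]$, so they coincide. □

The next lemma reduces both upper bounds to the sign of one integral.

**Lemma A.2** *Let $(x,w)$ be a trajectory on $\mathbb R$.*

(i) *For all $t$, $\mu\|x(t)-x^\star\|^2\le2(K-1)f^\star$. Moreover, $\inf_tf(x(t))\le Kf^\star$.*

(ii) *Let $\vartheta\in[0,1)$, $P\ge\chi$, $s_0:=(1+\vartheta)/(2L)$, and $s:=s_0-t$. On the time interval where $s_0\le s\le Ps_0$, define $y$ by*

$$\dot y=\frac{1-\vartheta}{2s}(x-y),\qquad y=x^\star\text{ when }s=Ps_0 .$$

*Put $r:=r(x)$, $\rho:=r(y)$, $e:=r-\rho$, and*

$$D_\vartheta:=\vartheta|r|_2^2+|e|_2^2+(1+\vartheta)\,\mathbb E[(w-1)re].\tag{7}$$

*If $\int_{s_0}^{Ps_0}s^{\vartheta-1}D_\vartheta\,ds\ge0$, then $f(x(0))\le2KP^\vartheta f^\star$.*

*Proof:* (i) Put $r:=r(x)$ and $h:=A(x-x^\star)$. We have $-2\mathbb E[rh]=2f^\star-|r|_2^2-|h|_2^2$. Hence (3) gives

$$\tfrac d{dt}\|x-x^\star\|^2\le-2\mathbb E[rh]+2\varepsilon|r|_2|h|_2\le2f^\star-2f(x)/K .$$

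Boundedness of $x$ gives the second assertion. For the first, insert $f(x)\ge f^\star+\mu\|x-x^\star\|^2/2$ and apply Gronwall's inequality from an initial time tending to $-\infty$.

(ii) The point $y(t)$ is a weighted average of $x^\star$ and earlier values of $x$, so it belongs to $X$. Define

$$\mathcal V:=s^\vartheta\Big(|\rho|_2^2+\frac{1+\vartheta}{2s}\|x-y\|^2\Big).$$

On differentiating, the terms in $\|x-y\|^2$ cancel, leaving

$$\dot{\mathcal V}=s^{\vartheta-1}\big(-\vartheta|\rho|_2^2+(1-\vartheta)\mathbb E[\rho e]+(1+\vartheta)\langle\dot x,x-y\rangle\big).$$

By (3), $\langle\dot x,x-y\rangle\le-\mathbb E[wre]$. Substituting $\rho=r-e$ yields $\dot{\mathcal V}\le-s^{\vartheta-1}D_\vartheta$. By hypothesis, the final value of $\mathcal V$ is therefore at most its initial value.

By (i) and $L/P\le\mu$, the initial value is at most $2(Ps_0)^\vartheta Kf^\star$. The final value is

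$$s_0^\vartheta\big(|\rho|_2^2+L\|x-y\|^2\big)\ge s_0^\vartheta\big(|\rho|_2^2+|e|_2^2\big)\ge s_0^\vartheta f(x(0)).\qquad\square$$

Write $w=1+\varepsilon\omega$ with $|\omega_m|\le1$. Since $(1+\theta)\varepsilon=2c$,

$$D_\theta=\mathbb E\big[(e+c\omega r)^2+\theta(1-\omega^2)r^2\big]\ge\mathbb E\big[(|e|-c|r|)^2\big]\ge0.\tag{8}$$

Equality forces $e=\pm cr$ sample by sample. The following lemma shows that the unconstrained equation cannot come close to equality.

**Lemma A.3** *For $\kappa>1$, there is $\theta_0\in(0,\theta)$, depending only on $\kappa$, such that the following holds with $\vartheta=\theta_0$. Let $H$ be a self-adjoint positive semidefinite operator on $\mathcal H$ and let $s_1>0$. On $[s_1,2s_1]$, let $w$ be measurable with values in $[1-\varepsilon,1+\varepsilon]^M$, and let $r,\rho$ be Lipschitz $\mathcal H$-valued functions of $s$ such that*

$$r'=H(wr),\qquad s\rho'=-\tfrac{1-\vartheta}2\,e,\qquad e=r-\rho.\tag{9}$$

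*Then $\int_{s_1}^{2s_1}s^{\vartheta-1}D_\vartheta\,ds\ge0$.*

*Proof:* Suppose not. Then there is a sequence of counterexamples with $\vartheta\uparrow\theta$, in which $\mathcal H$ and $H$ may vary. All limits below refer to this sequence. By rescaling $s$ and $H$, we may assume that the interval is $I:=[1,2]$. Write $\|\cdot\|_I$ for the norm of $L^2(I;\mathcal H)$. By homogeneity, we may assume

$$\|\rho\|_I^2+\|e\|_I^2=1.\tag{10}$$

Then $\int_I|D_\vartheta-D_\theta|\to0$. Since $D_\theta\ge0$ and $1/2\le s^{\vartheta-1}\le1$, it follows that $\int_ID_\theta\to0$. Put $k_0:=\varepsilon/c-1=(1-\theta)/(1+\theta)$ and $d:=(\varepsilon/c)(e+c\omega r)$. By (8),

$$wr=\rho-k_0e+d,\qquad\|d\|_I\to0,\qquad\big\|\,|e|-c|\rho+e|\,\big\|_I\to0.\tag{11}$$

*Step 1: Regularity in $s$.* The function $v:=\rho-k_0e$ satisfies

$$v'+k_0Hv=(1+k_0)\rho'-k_0Hd .$$

Fix a smooth $\psi\colon\mathbb R\to[0,1]$ that is supported in $(1,2)$ and equals one on $J:=[5/4,7/4]$. Then

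$$(\psi v)'+k_0H\psi v=F-k_0H\psi d,\qquad F:=\psi'v+(1+k_0)\psi\rho',$$

and $\|F\|_I=O(1)$. Take Fourier transforms in $s$. For real $\zeta\ne0$, both $\zeta(i\zeta+k_0H)^{-1}$ and $k_0H(i\zeta+k_0H)^{-1}$ have norm at most one. Hence $\psi v=v_1+v_2$, where the $L^2(\mathbb R;\mathcal H)$ norms of $v_1'$ and $v_2$ are at most $\|F\|_I$ and $\|d\|_I$, respectively. Set $\tilde e:=(\rho-v_1)/k_0$ on $J$. Then $\|\tilde e-e\|_J\to0$, and $\rho$ and $\tilde e$ are bounded in the Sobolev space $W^{1,2}(J;\mathcal H)$.

*Step 2: Decomposition into samples.* Let $Y:=L^2(J)^2$. For a scalar pair $h=(h_1,h_2)\in W^{1,2}(J)^2$, define

$$\Phi(h):=\int_J\Big[\big(sh_1'+\tfrac{1-\theta}2h_2\big)^2+\big(|h_2|-c|h_1+h_2|\big)^2\Big]ds .$$

Suppose that $\Phi(h)=0$. At each point, $h_2$ equals $c_+h_1$ or $c_-h_1$, where $c_\pm:=\pm c/(1\mp c)$. Thus $|h_1'|\le c_+|h_1|$, so $h_1$ vanishes everywhere or nowhere. In the latter case, continuity makes $h_2/h_1$ constant. In either case, $h$ is a multiple of one of

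$$h^\pm:=s^{-\beta_\pm}(1,c_\pm),\qquad\beta_\pm:=(\theta\pm c)/2 .$$

Let $Z:=\mathrm{span}\{h^+,h^-\}$. For every $\eta>0$, there is $B_\eta$ such that, for all $h$,

$$\mathrm{dist}_Y(h,Z)^2\le\eta\|h\|_{W^{1,2}}^2+B_\eta\Phi(h).\tag{12}$$

Otherwise, by homogeneity, there would be a sequence bounded in $W^{1,2}$, at distance one from $Z$, along which $\Phi\to0$. A subsequence would converge weakly in $W^{1,2}$ and strongly in $Y$ to a zero of $\Phi$ outside $Z$, which is impossible.

Apply (12) to each pair $(\rho_m,\tilde e_m)$ and average with weights $p_m$. The average of $\Phi$ tends to zero by (9), (11), and Step 1. Since $\eta$ is arbitrary,

$$\mathrm{dist}_{Y\otimes\mathcal H}\big((\rho,e),\,Z\otimes\mathcal H\big)\to0.\tag{13}$$

*Step 3: Decomposition into eigenvectors.* For $p\in[0,1]$, define

$$\mathcal T_ph:=(1-p)(h_1+h_2)'-p(h_1-k_0h_2).$$

These operators are uniformly bounded from $Y$ to $W^{-1,2}(J)$, and

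$$\mathcal T_ph^\pm=-(1-p)\frac{\beta_\pm}{1\mp c}\,s^{-\beta_\pm-1}-p\,\frac{1\mp c}{1+\theta}\,s^{-\beta_\pm}.$$

Here $\beta_\pm\ne0$, and the four powers are distinct because $0<\beta_+-\beta_-=c<1$. Thus each $\mathcal T_p$ is injective on $Z$. Compactness of $[0,1]$ and of the unit sphere of $Z$ gives $B_1$, independent of $p$, such that

$$\|h\|_Y^2\le B_1\big(\mathrm{dist}_Y(h,Z)^2+\|\mathcal T_ph\|_{W^{-1,2}}^2\big)\quad(h\in Y).\tag{14}$$

Expand $(\rho,e)$ in an orthonormal eigenbasis of $H$. Let $h$ be the coefficient pair of an eigenvector with eigenvalue $\lambda$, and take $p=\lambda/(1+\lambda)$. By (9) and (11), $\mathcal T_ph$ is $p$ times the corresponding coefficient of $d$. Summing (14) over the basis and using (13), we get $\|\rho\|_J+\|e\|_J\to0$.

Finally, (8) gives $(1-c)|e|_2\le c|\rho|_2+D_\theta^{1/2}$, and (9) gives $|\rho'|_2\le|e|_2$. Apply Gronwall's inequality in both directions from a point of $J$ that minimizes $|\rho|_2$. This yields $\sup_I|\rho|_2\to0$ and then $\|e\|_I\to0$, contradicting (10). □

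The last lemma contains the construction.

**Lemma A.4** *Let $\kappa>1$, let $\delta\in(0,\theta/18]$ be rational, let $N\ge2$, and put $\tau:=1-\delta^2$. There is a training set in dimension $N$ with at most $1+\binom{N+2}2$ samples, rational probabilities, nonzero rational labels, and nonzero feature vectors, for which*

$$\min_{\mathbb R^N}f>0,\qquad\chi\le256\,\theta^{-3}\delta^{-12}\tau^{-2N}.\tag{15}$$

*Moreover, there are a bounded Lipschitz curve $x\colon(-\infty,0]\to\mathbb R^N_+$ and a piecewise continuous $w$ with values in $[1-\varepsilon,1+\varepsilon]^M$ that satisfy (3) with $\mathbb R^N_+$ in place of $X$, and*

$$f(x(0))\ge\tau^{-2N(\theta-10\delta)}f(0).\tag{16}$$

*Proof:* Choose a rational $a\in[c-2\delta,c-\delta]$ and put

$$\vartheta:=\theta-9\delta,\qquad b:=1-\delta,\qquad q:=(1-\vartheta\delta^2)^{-1}.$$

Then $\vartheta\ge\theta/2$, $a^2-\vartheta\ge5\delta$, and $\tau q<1<q$.

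*Step 1: Residuals.* Take a distribution on sign vectors $(\sigma_0,\dots,\sigma_N)$ such that

$$\mathbb E[\sigma_k]=0,\qquad\mathbb E[\sigma_j\sigma_k]=b^{|j-k|}.$$

The stationary Markov chain with flip probability $\delta/2$ is one such distribution. A vertex of the polytope of all such distributions is rational and has at most $1+\binom{N+2}2$ atoms. These atoms are our samples. Define

$$r_k:=q^k(1+a\sigma_k),\qquad g_k:=q^k(1-a\sigma_k),\qquad d_k:=r_k-r_{k-1}.$$

On the $k$th piece of the curve, the residual will move from $r_{k-1}$ to $r_k$ while the weighted residual stays equal to $g_k$.

Put $u_0:=1-1/q=\vartheta\delta^2$, $u_1:=a^2(1-b/q)$, and $u_2:=a^2(1/q-b)$. These numbers are positive, and $a^2\delta\le u_1\le\delta+\delta^2$. From $\mathbb E[r_jg_k]=q^{j+k}(1-a^2b^{|j-k|})$, we obtain

$$\mathbb E[d_jg_k]=\begin{cases}q^{j+k}(u_0-u_1b^{k-j}),&1\le j\le k,\\ q^{j+k}(u_0+u_2b^{j-k-1}),&j>k\ge0.\end{cases}\tag{17}$$

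*Step 2: Gram matrix of the increments.* Define a symmetric $N\times N$ matrix $\Gamma$ by

$$\Gamma_{jk}:=-\tau^{2k}\,\mathbb E[d_jg_k]\quad(1\le j\le k\le N).$$

Let $S$ be the lower shift matrix, and put

$$\beta:=\tau^2qb,\quad U:=\mathrm{Id}-\beta S,\quad\Lambda:=\mathrm{diag}\big((\tau q)^k\big),\quad B:=\Lambda^{-1}U\Gamma U^\top\Lambda^{-1}.$$

For $j<k$, (17) gives $\Gamma_{jk}-\beta\Gamma_{j,k-1}=-\tau^{2k}q^{j+k}u_0\delta$. Therefore, for $k\ge2$,

$$\begin{aligned}
B_{11}&=u_1-u_0,\qquad B_{1k}=-u_0\delta\,\tau^{k-1},\\
B_{jk}&=-u_0\delta(1-\tau^2b)\,\tau^{k-j}\quad(2\le j<k),\\
B_{kk}&=u_1(1-\tau^2b^2)-u_0(1-\tau^2b)+\tau^2b\,u_0\delta .
\end{aligned}$$

All off-diagonal entries are negative. To bound the row sums, use $\sum_{i\ge1}\tau^i\le\delta^{-2}$, $1-\tau^2b\le\delta+2\delta^2$, and $1-\tau^2b^2\ge2\delta-\delta^2$. The first row sum is at least $a^2\delta-\vartheta\delta^2-\vartheta\delta\ge4\delta^2$. Every other row sum is at least

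$$a^2\delta(2\delta-\delta^2)-\vartheta\delta^2(\delta+2\delta^2)-\vartheta\delta^3-2\vartheta\delta(\delta+2\delta^2)\ \ge\ 2(a^2-\vartheta)\delta^2-8\delta^3\ \ge\ 2\delta^3 .$$

The diagonal entries are at most $u_0+u_1\le1/2$. Hence $B\mathbf 1>0$ entrywise, and Gershgorin's theorem gives

$$\delta^3\,\mathrm{Id}\preceq B\preceq\mathrm{Id}.\tag{18}$$

*Step 3: Vertices of the curve.* Let $\Lambda B\Lambda=RR^\top$ be the Cholesky factorization, with $R$ lower triangular and $R_{jj}>0$. The recursion

$$R_{kj}R_{jj}=(\Lambda B\Lambda)_{kj}-\sum_{i<j}R_{ki}R_{ji}\quad(k>j)$$

shows by induction on $j$ that the off-diagonal entries of $R$ are nonpositive. Forward substitution then gives $R^{-1}\ge0$ entrywise.

Put $V:=U^{-1}R$, so that $\Gamma=VV^\top$. Let $v_1,\dots,v_N\in\mathbb R^N$ be the rows of $V$, and let $y_k:=v_1+\dots+v_k$, with $v_0=y_0=0$. Since $V$ is lower triangular, $y_k$ is supported on the first $k$ coordinates.

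We claim that $y_k\ge0$. The vector $\Lambda^{-1}\mathbf 1$ has positive increasing entries, and

$$R^\top\Lambda^{-1}\mathbf 1=R^{-1}\Lambda B\mathbf 1\ge0 .$$

It follows that $R_{jj}\ge\sum_{i>j}|R_{ij}|$, so the sum of the first $k$ rows of $R$ is nonnegative. Since $R=UV$, this sum is $y_k-\beta y_{k-1}$. The claim follows by induction.

*Step 4: Features and normal vectors.* The vectors $v_1,\dots,v_N$ form a basis. Define the data by

$$Av_k:=d_k,\qquad l:=-r_0 .$$

Then $r(y_k)=r_k$. No sample has a zero feature vector, because $d_1=d_2=0$ would require $\sigma_0>\sigma_1>\sigma_2$. The functions $r_0,\dots,r_N$ are linearly independent, since their covariance matrix is nonsingular. Every $r(x)$ is an affine combination of them, so $\min f>0$.

For $0\le k\le N$, put $\nu_k:=v_k+\tau^{2k}A^*g_k$. We claim that

$$\nu_k\ge0,\quad\text{and its first }k\text{ coordinates vanish}.\tag{19}$$

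The vector $h:=V\nu_k$ has entries $h_j=\langle v_j,v_k\rangle+\tau^{2k}\mathbb E[d_jg_k]$. These vanish for $j\le k$, by the definition of $\Gamma$. For $i\ge1$, (17) gives $h_{k+i}=\tau^{2k}q^{2k+i}\phi_i$, where

$$\phi_i=\begin{cases}u_0(1-\tau^{2i})+u_2b^{i-1}+u_1(\tau^2b)^i,&k\ge1,\\ u_0+u_2b^{i-1},&k=0.\end{cases}$$

Term by term, $\phi_1\ge0$ and $\phi_i\ge\tau^2b\,\phi_{i-1}$ for $i\ge2$. Thus $Uh\ge0$, and the first $k$ entries of $Uh$ vanish. Since $\nu_k=R^{-1}Uh$ and $R^{-1}$ is nonnegative and lower triangular, (19) follows.

*Step 5: The curve.* For negative times, let $x=0$ and $w=g_0/r_0$. Then, for $k=1,\dots,N$, let $x$ move from $y_{k-1}$ to $y_k$ at constant velocity during a time $\tau^{2k}$, with $w=g_k/r(x)$. On piece $k$, including the initial piece $k=0$,

$$\dot x+A^*(w\,r(x))=\tau^{-2k}\nu_k .$$

By (19), this vector is nonnegative and orthogonal to $x$. Hence (3) holds for all $y\in\mathbb R^N_+$.

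On piece $k$, every component of $r(x)$ lies in $[q^{k-1}(1-a),\,q^k(1+a)]$. The weights therefore lie in $\big[\frac{1-a}{1+a},\,q\frac{1+a}{1-a}\big]$. Since $a\le c-\delta$, the ratio of these endpoints is at most $q\kappa e^{-4\delta}\le\kappa$. Replacing $(x(t),w(t))$ by $(x(\gamma t),\gamma w(\gamma t))$ for a suitable $\gamma>0$ puts the weights in $[1-\varepsilon,1+\varepsilon]$. Translate time so that the curve ends at $t=0$.

We have $f(x(0))=q^{2N}f(0)$. Moreover, $\log q\ge\vartheta\delta^2$ and $\log(1/\tau)\le\delta^2/(1-\delta^2)$. Since $\vartheta(1-\delta^2)\ge\theta-10\delta$, this proves (16).

*Step 6: Condition number.* Write a point of $\mathbb R^N$ as $x=\sum_k\zeta_kv_k$, so that $\|x\|^2=\zeta^\top\Gamma\zeta$ and $Ax=\sum_k\zeta_kd_k$. The matrix $U_1:=\Lambda^{-1}U\Lambda=\mathrm{Id}-\tau bS$ satisfies $\|U_1\|\le2$ and $\|U_1^{-1}\|\le1/\delta$. Since $\Gamma=\Lambda U_1^{-1}BU_1^{-\top}\Lambda$, (18) yields

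$$\tfrac14\delta^3\|\Lambda\zeta\|^2\le\|x\|^2\le\delta^{-2}\|\Lambda\zeta\|^2.\tag{20}$$

From $|d_k|_2\le2q^k$ and the Cauchy–Schwarz inequality, $|Ax|_2\le2\delta^{-1}\tau^{-N}\|\Lambda\zeta\|$. Hence $L\le16\delta^{-5}\tau^{-2N}$.

To bound $\mu$, put $\eta_k:=q^k\zeta_k$ and $\eta_0=\eta_{N+1}:=0$. Then

$$Ax-\mathbb E[Ax]=a\sum_{k=0}^N(\eta_k-\eta_{k+1}/q)\,\sigma_k .$$

The coefficient vector in this sum has norm at least $u_0\|\eta\|\ge u_0\|\Lambda\zeta\|$. The Toeplitz matrix $(b^{|j-k|})$ has the Poisson kernel as its symbol, so its eigenvalues are at least $(1-b)/(1+b)\ge\delta/2$. Together with (20), this gives

$$\mu\ge\tfrac12a^2u_0^2\delta^3\ge\theta^3\delta^7/16 .$$

This proves (15). □

## Appendix B: Proofs of Theorems III.1–III.3

*Proof of Theorem III.1:* Work on $\Omega_0$. Lemma A.1(i) gives $\mathrm{dist}(x_n,X)\to0$. Let $\bar x$ be a cluster point of a run. By Lemma A.1(ii), there is a trajectory on $\mathbb R$ with $x(0)=\bar x$, all of whose values are cluster points of the run. Lemma A.2(i) now gives (i). By (8), Lemma A.2(ii) applies with $\vartheta=\theta$ and $P=\chi$. Thus $f(\bar x)\le2K\chi^\theta f^\star$, which proves (ii). □

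*Proof of Theorem III.2:* Put $\delta:=1/\lceil\log\bar\chi\rceil$, and let $N$ be the largest integer for which the bound on $\chi$ in (15) is at most $\bar\chi$. For large $\bar\chi$, Lemma A.4 applies, and

$$\theta^3\delta^{12}\bar\chi/512\le\tau^{-2N}\le\bar\chi .$$

In particular, $N\le(\log\bar\chi)/(2\delta^2)$. Since $\delta\log\bar\chi\le1$, (16) gives

$$f(x(0))\ge e^{-10}\big(\theta^3\delta^{12}\bar\chi/512\big)^\theta f(0).\tag{21}$$

We next normalize the data. Given nonzero numbers $\varrho_m$, divide $(z_m,l_m)$ by $\varrho_m$ and replace $p_m$ by $p_m\varrho_m^2/\mathbb E[\varrho^2]$. This multiplies $f$, $A^*A$, and $A^*(w\,r(x))$ by one common constant. It therefore preserves $\chi$, (21), and, after a linear change of time, (3). The choice $\varrho_m=\|z_m\|$ gives the equal feature norms used in Section IV.

Here we take $\varrho_m=l_m$, which makes every label one and keeps the probabilities rational. Split each sample equally between $(z,1)$ and $(-z,-1)$, which have the same loss. Repeating entries then makes the sampling uniform. This proves (i).

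Finally, multiply all feature vectors by a large $R_1$ and replace $(x(t),w(t))$ by $(x(R_1^2t)/R_1,\,w(R_1^2t))$. This again preserves $\chi$, (21), and (3), and it places the curve in the simplex $X$ given by (1) with $t_1=1$ and $t_2=0$. Thus $(x,w)$ is a trajectory on $(-\infty,0]$. Put $\bar x:=x(0)$. Since $0<f^\star\le f(0)$, (21) proves (ii).

For (iii), define $\tilde w(t):=w(t-i^2)$ for $(i-1)^2\le t<i^2$, $i=1,2,\dots$. Let $\lambda_n$ be the point of $[\underline\lambda_n,\overline\lambda_n]$ nearest to $\gamma_n\tilde w_{\xi_n}(T_n)$. It depends only on $(n,\xi_n)$, and $\lambda_n/\gamma_n-\tilde w_{\xi_n}(T_n)\to0$. At every continuity point $t<0$ of $w$,

$$\hat w_m(i^2+t)-w_m(t)\,\hat\pi_m(i^2+t)\to0\quad(i\to\infty).$$

By (4) and dominated convergence, on $\Omega_0$ the functions $\hat w(i^2+\cdot)$ converge to $w$ in the weak-star sense on $(-\infty,0]$. By Lemma A.1(ii) and (iii), every subsequential limit of $\hat x(i^2+\cdot)$ equals $x$ on that interval. Hence $\hat x(i^2)\to\bar x$. Define $n_i$ by $T_{n_i}\le i^2<T_{n_i+1}$. These indices are deterministic, and $x_{n_i}\to\bar x$ on $\Omega_0$. □

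*Proof of Theorem III.3:* Take a cluster point $\bar x$ and a trajectory as in the proof of Theorem III.1. All its values are interior to $X$, so (3) becomes $\dot x=-A^*(w\,r(x))$. Let $\theta_0$ be given by Lemma A.3. In Lemma A.2(ii), take $\vartheta=\theta_0$, and let $P$ be the power of two with $\chi\le P<2\chi$.

As functions of $s$, the quantities $r$, $\rho$, and $e$ satisfy (9) with $H=AA^*$. Applying Lemma A.3 on each interval $[2^js_0,2^{j+1}s_0]\subset[s_0,Ps_0]$ shows that the integral in Lemma A.2(ii) is nonnegative. Therefore

$$f(\bar x)\le2KP^{\theta_0}f^\star\le4K\chi^{\theta_0}f^\star .\qquad\square$$
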